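# On the Weights of Parallel Block Coordinate Descent for Group Lasso

Claude

*Autonomous unpublished manuscript*

## 1 Weight Selection Problem

Given a response $y\in\mathbb R^n$, a feature matrix $X=[X_1\,\dots\,X_G]$ split into $G$ groups, and $\lambda>0$, consider

$$\underset{\beta}{\text{minimize}}\quad F(\beta):=\frac12\|y-X\beta\|_2^2+\lambda\sum_{i=1}^G P_i(\beta_i), \tag{1}$$

where $P_i$ is a norm on $\mathbb R^{p_i}$. Euclidean norms give the group lasso [Yuan and Lin, 2006], and groups of size one give the lasso. All minimizers have the same fit $X\beta$, but they may have different coefficients [Roth and Fischer, 2008]. This can happen when groups share a column, as they do by construction in the overlapping group lasso of Jacob et al. [2009].

Yang [2023, Appendix D] proposes a parallel block coordinate descent (BCD). At step $k$, each group computes a minimizer $\hat\beta_i^{(k)}$ of $F$ over its own block, with the other blocks held at $\beta^{(k)}$. The results are combined by

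$$\beta_i^{(k+1)}=(1-\alpha_i^{(k)})\beta_i^{(k)}+\alpha_i^{(k)}\hat\beta_i^{(k)},\qquad \alpha_i^{(k)}\ge0,\quad \sum_{i}\alpha_i^{(k)}=1. \tag{2}$$

The weights may be adaptive, and weights in $\{0,1\}$ give sequential BCD. Corollary D.1.1 of that paper shows that the group lasso coefficients converge if the weights stay away from zero and the minimizer is unique.

An adaptive rule will give little weight to groups it considers unimportant, and a user rarely knows whether the minimizer is unique. We therefore ask: *how much weight must every group keep for the coefficients to converge on all data?*

A *floor* is a sequence $a_k\in[0,1]$, and weights *respect* it if $\alpha_i^{(k)}\ge a_k/G$ for all $i$ and $k$. Write $A_k:=\sum_{j<k}a_j$. For a given type of penalty, call the floor *safe* if $\beta^{(k)}$ converges to a minimizer for every problem, every starting point, and all weights that respect the floor.

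The natural guess is that $A_k\to\infty$ suffices. This is true for the lasso and false for the group lasso, where the exact condition is $A_k/\log k\to\infty$. When it fails, the objective can converge to its minimum while two groups trade places forever. We also find the critical decay rate for every $\ell_q$ penalty, and show that the norms immune to this behavior are exactly the polyhedral ones.

## 2 Convergence Guarantees

Luo and Tseng [1992] prove convergence of coordinate descent iterates without uniqueness, for problems with polyhedral structure and bounded gaps between updates. The Kurdyka–Łojasiewicz approach [Attouch et al., 2013] covers the group lasso. It allows vanishing steps when they vanish at comparable rates in all directions [Frankel et al., 2015], whereas the ratio of two weights in (2) may be unbounded. Calafiore [2016] studies a related parallel block method, and the solver of Yang and Hastie [2024] cycles through the groups.

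Results for unrestricted update orders [Hundal and Deutsch, 1997, Kiwiel, 1997] concern the solution of a strictly convex problem, which here corresponds to the residual. To our knowledge, the conditions below on the coefficients are new.

Section 2.1 treats the objective, Section 2.2 the group lasso, and Section 2.3 other norms. Section 3 describes the counterexamples.

### 2.1 Objective Values

Call the weights *fair* if $\sum_k\alpha_i^{(k)}=\infty$ for every $i$. Aharoni and Censor [1989] use this condition for feasibility problems. The following preliminary fact is in the spirit of the unrestricted-order results above (see Appendix A.1).

**Proposition 2.1.** *For any norms and any fair weights, $F(\beta^{(k)})\to\min F$. In particular, $\beta^{(k)}$ converges if the minimizer is unique.*

### 2.2 Group Lasso Coefficients

**Theorem 2.2** (Safe Floors)**.** *A floor is safe for the group lasso if and only if*

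$$\lim_{k\to\infty}\frac{A_k}{\log k}=\infty. \tag{3}$$

*If (3) fails, there is a $3\times6$ design with four groups and a nonempty open set of responses with the following property. For each such response, some starting point and some fair weights respecting the floor give coefficients that do not converge.*

Thus the floor $k^{-0.99}$ is safe, while a floor of order $1/k$ is unsafe however large its constant.

### 2.3 Other Group Norms

**Theorem 2.3** ($\ell_q$ Penalties)**.** *Let every $P_i$ be the $\ell_q$ norm.*

*(i) For $1<q\le2$, Theorem 2.2 holds unchanged.*

*(ii) For $2<q<\infty$, a floor is safe if $A_k\ge(k\log^3k)^{1-2/q}$ for all large $k$. It is unsafe if $\sum_k(1+A_k)^{-q/(q-2)}=\infty$, with counterexamples of the same form.*

*In particular, for $1<q<\infty$ and $\theta\ge0$, the floor $a_k=(k+1)^{-\theta}$ is safe if and only if*

$$\theta<\min\{1,\,2/q\}.$$

Theorem 2.2 is the case $q=2$. Appendix A.2 proves sufficiency and Appendix B.2 proves necessity. The two conditions in (ii) settle all power laws, but leave a logarithmic gap for general floors.

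The critical exponent tends to zero as $q\to\infty$, yet the $\ell_\infty$ penalty behaves like the lasso. Call a norm *polyhedral* if its unit ball is a polytope. A block minimizer need not be unique for a general norm, so the next result concerns the group fits $X_i\beta_i^{(k)}$, which do not depend on how ties are broken. They determine the coefficients when each $X_i$ has full column rank.

**Theorem 2.4** (Polyhedral Dichotomy)**.**

*(i) If every $P_i$ is polyhedral, then all fair weights give $\sum_k\|X_i(\beta_i^{(k+1)}-\beta_i^{(k)})\|_2<\infty$ for every $i$.*

*(ii) Let $P$ be any non-polyhedral norm on $\mathbb R^d$. There is a problem with $n=3$, $G=4$ and all $P_i=P$, and a fair run of sequential BCD, for which $X_1\beta_1^{(k)}$ does not converge.*

The two parts are proved in Appendices A.3 and B.3.

## 3 Counterexamples

Throughout this section, $\lambda=1$ and $e_0,e_1,e_2$ is the standard basis of $\mathbb R^3$. The first two groups are $X_1=[e_0\ e_1]$ and $X_2=[e_0\ e_2]$, with coefficients $(s_1,z_1)$ and $(s_2,z_2)$. Groups 3 and 4 are single columns with coefficients $b_1,b_2$, penalized by absolute value. Write

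$$(r_0,r_1,r_2):=y-X\beta,\qquad (w_0,w_1,w_2):=y-b_1X_3-b_2X_4 .$$

At a minimizer we will have $w_1=w_2=z_1=z_2=0$, and only the sum $s_1+s_2$ will be determined. The intuition comes from the expansion $\|(s,z)\|_2\approx s+z^2/(2s)$. An error $w_i$ left by the last two groups makes $z_i$ nonzero, which makes the shared column slightly cheaper for group $i$. The shared coefficient therefore drifts toward the group with the larger error, however small both errors are.

### 3.1 Parallel Descent with One Slow Group

For $\kappa\in(0,1]$, take

$$X=\left[\begin{array}{cc|cc|c|c}1&0&1&0&1&1\\0&1&0&0&\kappa&0\\0&0&0&1&0&\kappa\end{array}\right],\qquad y_1,y_2>0,\qquad \sigma:=y_0-1-\frac{y_1+y_2}{\kappa}>0. \tag{4}$$

The points with $b_i=y_i/\kappa$, $z_i=0$, $s_i\ge0$ and $s_1+s_2=\sigma$ are minimizers, with residual $e_0$. Fix $\varepsilon\in(0,\sigma/4)$.

> **Algorithm 1: Alternating Slow Group**
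>
> Repeat the following two phases.
>
> 1. Run (2) with $\alpha_3^{(k)}=a_k/4$ and the other three weights equal, until $s_2\le\varepsilon$.
> 2. Run (2) with $\alpha_4^{(k)}=a_k/4$ and the other three weights equal, until $s_1\le\varepsilon$.

These weights respect the floor, and three of them always lie in $[1/4,1/3]$. Appendix B shows that, for the unsafe floors of Theorem 2.3 and a suitable $\kappa$ and starting point, every phase ends. Then $s_1$ swings between about $\varepsilon$ and about $\sigma-\varepsilon$ forever.

### 3.2 Cyclic Descent with a Joint Update

If two groups are solved together, the same effect occurs in a fixed cyclic order.

**Proposition 3.1.** *Take the group lasso with $X_3=(1,1,0)^\top$, $X_4=(1,\frac12,1)^\top$ and $y=(1+\sigma)e_0+b_1^\star X_3+b_2^\star X_4$, where $b_1^\star,b_2^\star>0$ and $\sigma>0$ is sufficiently small. Minimize $F$ exactly and cyclically over the three blocks $(\beta_1,\beta_2)$, $b_1$, $b_2$, starting from any $b\ne b^\star$ close enough to $b^\star$.*

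*Then every subproblem has a unique solution and $F$ converges linearly to its minimum. However, each of $\|\beta_1\|_2$ and $\|\beta_2\|_2$ is exactly zero infinitely often and tends to $\sigma$ along another subsequence.*

*Proof.* The vector $w:=(w_1,w_2)$ is an invertible linear function of $b-b^\star$, and $w_0=1+\sigma+O(\|w\|_2)$. Suppose that $0<\|w\|_2\le\sigma^2$, and that $w$ is small enough for $b$ to stay positive during the cycle.

The optimality conditions for the joint update are $\beta_i=h_i(r_0,r_i)$ with $h_i\ge0$, and $r_0^2+r_i^2\le1$ with equality if $h_i>0$. Hence

$$w_0=(1+h_1+h_2)r_0,\qquad w_i=(1+h_i)r_i\quad(i=1,2).$$

The residual is unique, and these equations determine $h$ because $w\ne0$. Since $w_0>1$, some $h_i$ is positive. It follows that $r_0=1-O(\|w\|_2^2)$, that $h_1+h_2=\sigma+O(\|w\|_2)$, and that

$$r-e_0=(0,w_1,w_2)+O(\sigma\|w\|_2).$$

The update of group $j\in\{3,4\}$ adds $X_j^\top(r-e_0)/\|X_j\|_2^2$ to its coefficient. Up to $O(\sigma\|w\|_2)$, the two increments are $w_1/2$ and $(4w_2-w_1)/9$. One cycle therefore maps $w$ to

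$$Mw+O(\sigma\|w\|_2),\qquad M=\frac19\begin{bmatrix}5&-2\\1&5\end{bmatrix}.$$

For unit $w$, we have $9w^\top Mw=5-w_1w_2\in[4.5,5.5]$ and $9\det[w\ \,Mw]=w_1^2+2w_2^2\in[1,2]$. So for small $\sigma$, each cycle scales $w$ by a factor in $[0.4,0.7]$ and turns it counterclockwise by between $5^\circ$ and $30^\circ$.

Thus $w$ visits the sector $|w_2|\le w_1/2$, of opening $53^\circ$, infinitely often. There $|r_2|<|r_1|$, so $h_2=0$ and $h_1=\sigma+O(\|w\|_2)$. The same holds with the groups exchanged. Finally, identity (6) below shows that the objective gap after each joint update is $O(\|w\|_2^2)$. ∎

The classical cycling example of Powell [1973] is nonconvex. The convex example of Bolte and Pauwels [2022] is built by interpolating infinitely many level sets. Here the objective is an ordinary group lasso, and the failure persists under perturbation of the response and of the starting point.

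## A Convergence Results

At a point $\beta$, write $r:=y-X\beta$, $\Delta:=F(\beta)-\min F$ and $d_i:=\hat\beta_i-\beta_i$. The $i$th *candidate* is $\beta$ with block $i$ replaced by $\hat\beta_i$. Let $\gamma_i$ be the decrease in $F$ from $\beta$ to that candidate. It is a continuous function of $(r,\beta_i)$.

Block optimality says that $X_i^\top(r-X_id_i)\in\lambda\,\partial P_i(\hat\beta_i)$. Also, the next iterate is the $\alpha$-weighted average of the candidates. These facts give

$$\gamma_i\ge\tfrac12\|X_id_i\|_2^2,\qquad \Delta_k-\Delta_{k+1}\ge\sum_i\alpha_i^{(k)}\gamma_i^{(k)}. \tag{5}$$

All iterates and candidates thus lie in the compact initial level set.

Let $r^\star$ be the optimal residual and $u_i:=X_i^\top r^\star/\lambda$. Each $u_i$ has dual norm at most one, and $u_i^\top\beta_i=P_i(\beta_i)$ at a minimizer. Expanding the square gives

$$\Delta=\tfrac12\|r-r^\star\|_2^2+\lambda\sum_i\big(P_i(\beta_i)-u_i^\top\beta_i\big), \tag{6}$$

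where every term is nonnegative. Below, positive constants $c,C$ may depend on the problem and the starting point, but not on $k$.

### A.1 Convergence of the Objective

Let $\bar\beta$ be a cluster point, so that $F(\beta^{(k)})\downarrow F(\bar\beta)$, and put $S:=\{i:\gamma_i(\bar\beta)=0\}$. The penalty is separable, so $\bar\beta$ minimizes $F$ jointly over the blocks in $S$. It suffices to show that $S$ contains every group. Suppose it does not.

All minimizers of this restricted problem have the same residual and the same blocks outside $S$. Hence they have the same values $\gamma_j>0$ for $j\notin S$. By compactness, there is $\eta>0$ such that $\gamma_j\ge\eta$ for all $j\notin S$ on the set

$$U:=\{\beta: F(\beta)\le F(\bar\beta)+\eta,\ \ \|\beta_j-\bar\beta_j\|_2\le\eta\text{ for all }j\notin S\}.$$

Choose $\beta^{(k_0)}$ very close to $\bar\beta$. While the iterates remain in $U$, (5) bounds the total weight given to any $j\notin S$ by $(F(\beta^{(k_0)})-F(\bar\beta))/\eta$. The $d_j$ are bounded, so these blocks move too little to leave $U$. The bound therefore holds forever, contradicting fairness. ∎

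### A.2 Sufficiency of the Floor Conditions

Let $P_i=\|\cdot\|_q$ and $\nu:=\max\{2,q\}$. We first show that, on the initial level set,

$$\operatorname{dist}(\beta,\operatorname{argmin}F)\le C\Delta^{1/\nu}. \tag{7}$$

For $q\le2$, this is a form of the error bounds of Tseng [2010] and Zhou et al. [2015].

Let $E$ be the set of groups for which $u_i$ has dual norm one. For $i\notin E$, (6) gives $\|\beta_i\|_q\le C\Delta$. For $i\in E$, let $\xi_i$ be the $\ell_q$ unit vector with $u_i^\top\xi_i=1$.

Unit vectors satisfy $\|(\xi+\xi')/2\|_q\le1-c\|\xi-\xi'\|_q^\nu$ [Hanner, 1956]. Hence $1-u_i^\top\xi\ge2c\|\xi-\xi_i\|_q^\nu$ for every unit $\xi$. Since $h_i:=\|\beta_i\|_q$ is bounded, (6) gives $\|\beta_i-h_i\xi_i\|_q\le C\Delta^{1/\nu}$.

By (6), the minimizers are exactly the points with $\beta_i=0$ off $E$ and $\beta_i=t_i\xi_i$ on $E$, where

$$t\ge0,\qquad\sum_{i\in E}t_iX_i\xi_i=y-r^\star.$$

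The vector $h\ge0$ violates this system by $O(\Delta^{1/\nu})$. The distance to the solution set of a feasible linear system is at most a constant times the violation [Hoffman, 1952]. This proves (7).

Let $\beta^\star$ be the nearest minimizer. For $t\in[0,1]$, compare each block update with the move $t(\beta_i^\star-\beta_i)$. Summing over blocks and using convexity,

$$\sum_i\gamma_i\ \ge\ t\Delta-\frac{t^2}2\sum_i\|X_i(\beta_i^\star-\beta_i)\|_2^2\ \ge\ t\Delta-Ct^2\Delta^{2/\nu}.$$

Take $t$ to be a small multiple of $\Delta^{1-2/\nu}$. Then (5) gives $\Delta_{k+1}\le\Delta_k-ca_k\Delta_k^{2-2/\nu}$, and therefore

$$\Delta_k\le\Delta_0e^{-cA_k}\quad(q\le2),\qquad \Delta_k\le C(1+A_k)^{-q/(q-2)}\quad(q>2).$$

For the second bound, convexity of $x\mapsto x^{-(1-2/q)}$ shows that $\Delta_k^{-(1-2/q)}$ grows by at least a constant times $a_k$ at step $k$.

Under either sufficient condition of Theorem 2.3, we get $\Delta_k=O(1/(k\log^3k))$. By (5) and Cauchy–Schwarz,

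$$\sum_{k=2^j}^{2^{j+1}-1}\|X_i(\beta_i^{(k+1)}-\beta_i^{(k)})\|_2\le\sqrt{2^{j+1}\Delta_{2^j}}=O(j^{-3/2}).$$

So the group fits converge. Every cluster point is a minimizer, and a minimizer is determined by its group fits because $(r^\star)^\top X_i\xi_i=\lambda\ne0$. Hence $\beta^{(k)}$ converges. ∎

### A.3 Polyhedral Norms

We start with a reduction valid for all norms. Suppose $X_i=Q_iR_i$, with $Q_i$ injective and $R_i$ surjective. Then the vectors $R_i\beta_i^{(k)}$ form a run of (2) for the groups $Q_i$ and the quotient norms

$$\tilde P_i(v):=\min\{P_i(b):R_ib=v\}. \tag{8}$$

The group fits are unchanged, and a quotient of a polyhedral norm is polyhedral. So for Theorem 2.4(i) we may assume that each $X_i$ has orthonormal columns. Write $x:=r-r^\star$, and let $\Pi$ denote Euclidean projection.

**Reduction to cones.** By Proposition 2.1, (5) and (6), the subgradients $X_i^\top(r-X_id_i)/\lambda\in\partial P_i(\hat\beta_i)$ tend to $u_i$. There are only finitely many subdifferentials of $P_i$, and each is closed. So from some step $k_0$ on, $u_i\in\partial P_i(\hat\beta_i)$. Equivalently, $\hat\beta_i$ lies in the polyhedral cone $C_i:=\{b:P_i(b)=u_i^\top b\}$. Minimizing over that cone gives

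$$\hat\beta_i=\Pi_{C_i}(\beta_i+X_i^\top x).$$

Put $\omega_i^{(k)}:=\prod_{j=k_0}^{k-1}(1-\alpha_i^{(j)})$. Then $\beta_i^{(k)}=c_i^{(k)}+\omega_i^{(k)}\beta_i^{(k_0)}$ with $c_i^{(k)}\in C_i$. Projections are nonexpansive, so

$$X_id_i=\Pi_K(x)+O(\omega_i^{(k)}),\qquad K:=X_i(C_i-c_i^{(k)})\ni0. \tag{9}$$

Let $\mathcal L$ be the finite family of linear subspaces parallel to faces of the cones $X_iC_i$. The map $t\mapsto\Pi_K(tx)$ is piecewise affine and vanishes at zero. On each piece its derivative is $\Pi_Lx$ for some $L\in\mathcal L$. Integrating over $[0,1]$ shows that $\Pi_K(x)$ is a convex combination of the vectors $\Pi_Lx$.

**A potential function.** We use the following theorem of Güntürk and Thao [2019]. Given finitely many subspaces of $\mathbb R^n$, there is a constant $C$ such that $\sum_j\|x_{j+1}-x_j\|_2\le C\|x_0\|_2$ whenever each $x_{j+1}$ is the orthogonal projection of $x_j$ onto one of them.

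Apply it to the subspaces $L^\perp$, $L\in\mathcal L$, and let $V(x)$ be the supremum of these sums over sequences starting at $x$. As a finite-valued supremum of seminorms, $V$ is a seminorm. Prefixing one projection to a sequence shows that

$$V(x-\Pi_Lx)+\|\Pi_Lx\|_2\le V(x).$$

By convexity, the same holds with $\Pi_K(x)$ in place of $\Pi_Lx$. Using (9) and averaging over groups,

$$V(x^{(k+1)})+\sum_i\alpha_i^{(k)}\|X_id_i^{(k)}\|_2\le V(x^{(k)})+C\sum_i\alpha_i^{(k)}\omega_i^{(k)}.$$

Since $\alpha_i^{(k)}\omega_i^{(k)}=\omega_i^{(k)}-\omega_i^{(k+1)}$, summing over $k$ proves Theorem 2.4(i). ∎

## B Divergence Results

### B.1 Invariant Region and Drift

Consider the design (4). Penalize the first two groups by any norm $P$ on $\mathbb R^2$ satisfying

$$P(s,z)\ge s,\qquad P(1,0)=1,\qquad P(1,t)>1\ \text{ for }t>0,\qquad \lim_{t\downarrow0}\frac{P(1,t)-1}{t}=0. \tag{10}$$

Every $\ell_q$ norm with $1<q<\infty$ qualifies. The points listed after (4) satisfy the optimality conditions, so $r^\star=e_0$ and $u_1=u_2=(1,0)$.

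For a small $\bar\Delta>0$, define the compact convex set

$$\mathcal R:=\{\beta:\ \Delta\le\bar\Delta,\ \ r_0\le1,\ \ 0\le z_i\le w_i\ \ (i=1,2)\}.$$

Here $r_i=w_i-z_i$ for $i=1,2$. We write $o(1)$ for quantities that vanish uniformly on $\mathcal R$ as $\bar\Delta\to0$.

By (10), the conditions $P(s,z)=s$ and $z\ge0$ force $z=0$. So (5), (6) and compactness show that $z_i$, $w_i$ (for $i=1,2$), $s_1+s_2-\sigma$ and all block steps are $o(1)$.

For $i=1,2$, let $(\hat s_i,\hat z_i)$ be the block minimizer. Let $(1-\delta_i,\rho_i)$ be coordinates $0$ and $i$ of the residual at that candidate. Finally, define the linear function

$$\Psi(\beta):=s_1-2s_2+(1+\kappa^2)b_2-\kappa z_2 .$$

**Lemma B.1.** *If $\bar\Delta$ is small enough, the following hold at every $\beta\in\mathcal R$.*

*(i) All four candidates lie in $\mathcal R$. After the update of $b_i$, the new value of $w_i$ is at least $\max\{z_i,\ w_i/(1+\kappa^2)\}$.*

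*(ii) We have $\delta_i\ge0$, and $\delta_i>0$ if $w_i>0$.*

*(iii) If $s_2\ge\varepsilon$, then $\Psi(d)\ge\delta_1$, where $d=(d_1,\dots,d_4)$.*

*Proof.* The coefficient $b_i$ stays positive, so its step satisfies

$$(1+\kappa^2)\,d_{i+2}=(r_0-1)+\kappa r_i. \tag{11}$$

The new $r_i$ is $\big(r_i+\kappa(1-r_0)\big)/(1+\kappa^2)\ge r_i/(1+\kappa^2)\ge0$. The new $r_0-1$ is $-\kappa$ times the new $r_i$. This proves (i) for groups 3 and 4.

For $i=1,2$, optimality gives $(1-\delta_i,\rho_i)\in\partial P(\hat s_i,\hat z_i)$. This vector lies in the dual unit ball, so pairing it with $(1,0)$ gives $\delta_i\ge0$. Moreover,

$$P(\hat s_i,\hat z_i)=(1-\delta_i)\hat s_i+\rho_i\hat z_i .$$

Both $\delta_i$ and $\rho_i$ are $o(1)$, so this identity and equivalence of norms give $\hat s_i\ge0$. Since $P(\hat s_i,\hat z_i)\ge\hat s_i$, it also gives

$$0\le\delta_i\hat s_i\le\rho_i\hat z_i. \tag{12}$$

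Now $\rho_i+\hat z_i=w_i\ge0$, so both summands are nonnegative. This completes (i).

Suppose $\delta_i=0$. Pairing with $(1,t)$ gives $\rho_it\le P(1,t)-1$ for all $t>0$, so $\rho_i=0$. Then $P(\hat s_i,\hat z_i)=\hat s_i$, which forces $w_i=\hat z_i=0$. This proves (ii).

For (iii), the steps of the first two groups are $d_i=(r_0-1+\delta_i,\ r_i-\rho_i)$. Together with (11), this gives the exact identity

$$\Psi(d)=\delta_1-2\delta_2+\kappa\rho_2 .$$

Since $\hat s_2\ge\varepsilon-o(1)$ and $\hat z_2=o(1)$, (12) gives $2\delta_2\le\kappa\rho_2$. ∎

Start at any point of $\mathcal R$ with $s_1,s_2>\varepsilon$ and $z_1,z_2>0$. One example is $z_i=w_i=\tau$ and $s_i=\sigma/2+\tau/\kappa$ for small $\tau>0$. By (i), every run of (2) stays in $\mathcal R$ and keeps $w_1,w_2>0$.

### B.2 Necessity of the Floor Conditions

Let $P=\|\cdot\|_q$ and $q':=q/(q-1)$, and run Algorithm 1. If every phase ends, the weights are fair and the coefficients do not converge, since $s_1+s_2=\sigma+o(1)$. By symmetry, it suffices to rule out a phase of the first kind that begins at some step $k_0$ and never ends. Constants may now also depend on $k_0$ and $\beta^{(k_0)}$.

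In such a phase, groups 1, 2 and 4 have a common weight of at least $1/4$, and $\Psi$ does not involve group 3. By Lemma B.1,

$$\Psi(\beta^{(k+1)})-\Psi(\beta^{(k)})\ge\delta_1^{(k)}/4\ge0. \tag{13}$$

As $\Psi$ is bounded on $\mathcal R$, we get a contradiction once we show $\sum_k\delta_1^{(k)}=\infty$.

The dual constraint $(1-\delta_1)^{q'}+\rho_1^{q'}\le1$ gives $\delta_1\ge\rho_1^{q'}/q'$. Optimality gives

$$\hat z_1=\|\hat\beta_1\|_q\,\rho_1^{1/(q-1)}. \tag{14}$$

Thus $w_1\le\rho_1+C\rho_1^{1/(q-1)}$, and so

$$\delta_1\ge c\,w_1^{\max\{q,q'\}}. \tag{15}$$

It remains to bound $w_1$ from below.

**Case $1<q\le2$.** If (3) fails, there is $L>0$ with $A_k\le L\log k$ for infinitely many $k$. Choose $\kappa$ in (4) so that $q'\kappa^2L\le1$. Only group 3 changes $w_1$, so Lemma B.1(i) gives

$$w_1^{(k+1)}\ge(1-\kappa^2a_k/4)\,w_1^{(k)}\ge e^{-\kappa^2a_k/2}\,w_1^{(k)}.$$

For each $k$ with $A_k\le L\log k$, (15) then gives $\delta_1^{(j)}\ge ck^{-1/2}$ for all $k_0\le j\le k$. The series diverges.

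**Case $q>2$.** Take $\kappa=1$. Steps are $o(1)$, so the phase begins with $s_1\ge\varepsilon-o(1)$. On $\mathcal R$ we have $\Psi=3s_1+\text{const}+o(1)$. By (13), therefore, $\hat s_1\ge\varepsilon/2$ throughout the phase.

Now (14) gives $\rho_1\le C_0w_1^{q-1}$ with $C_0:=(2/\varepsilon)^{q-1}$. Hence $\hat z_1\ge g(w_1)$, where $g(m):=m-C_0m^{q-1}$. For small $\bar\Delta$, the function $g$ is increasing and satisfies $g(m)\ge m/2$ on $[0,\max_{\mathcal R}w_1]$.

Group 1 never has weight above $1/3$, so $z_1$ stays positive. Define

$$m_{k_0}:=z_1^{(k_0)}>0,\qquad m_{k+1}:=m_k-\tfrac14a_kC_0m_k^{q-1}.$$

We claim that $w_1^{(k)}\ge m_k$ and $z_1^{(k)}\ge g(m_k)$. This holds at $k_0$. If it holds at $k$, then all four candidates have $z_1\ge g(m_k)\ge g(m_{k+1})$. Candidate 3 has $w_1\ge g(m_k)$ by Lemma B.1(i), and the other candidates leave $w_1$ unchanged. Averaging proves the claim at $k+1$.

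The recursion gives $m_{k+1}^{2-q}\le m_k^{2-q}+Ca_k$. By (15), we obtain $\delta_1^{(k)}\ge c(1+A_k)^{-q/(q-2)}$, and this series diverges by hypothesis.

This completes the proofs of Theorems 2.2 and 2.3. ∎

### B.3 Non-Polyhedral Norms

A compact convex set is a polytope if all its two-dimensional linear images are polygons [Klee, 1959]. So a non-polyhedral norm has a planar quotient (8) whose unit ball has infinitely many extreme points. These accumulate at some boundary point from at least one side.

Choose linear coordinates in which this point is $(1,0)$, the extreme points approach it from $z>0$, and the tangent line on that side is $s=1$. The boundary contains no segment leaving $(1,0)$ on that side, so the quotient norm satisfies (10). The absolute value is also a quotient, through any functional of dual norm one. By the reduction (8), it suffices to work in the setting of Appendix B.1.

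Run complete sequential cycles over groups 1, 2, 4 until a cycle ends with $s_2\le\varepsilon$. Then cycle over groups 1, 2, 3 until a cycle ends with $s_1\le\varepsilon$, and repeat.

Suppose a phase of the first kind never ends. Then $w_1>0$ stays constant. Apply Proposition 2.1 to the problem with group 3 frozen. It gives a cluster point in $\mathcal R$ with $s_2\ge\varepsilon$ and $d_1=d_2=d_4=0$. At that point, Lemma B.1 gives $0=\Psi(d)\ge\delta_1>0$, a contradiction.

By symmetry, every phase ends. The order is therefore fair, and $X_1\beta_1^{(k)}=s_1^{(k)}e_0+z_1^{(k)}e_1$ does not converge. This proves Theorem 2.4(ii). ∎
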